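# The cost of the variational inequality reformulation for $\alpha$-well-posed Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex games with Lipschitz pseudo-gradient that are $\alpha$-well-posed, with a square-root modulus, uniformly over all convex strategy sets and linear perturbations. These games have a condition number $\kappa$ and include the strongly monotone ones. We prove that a randomized method which sees the associated variational inequality, but not the splitting of the variables among the players, needs $\exp(c\sqrt\kappa)$ queries. This holds for quadratic games with at most $\exp(\sqrt\kappa)$ players. The order $\sqrt\kappa$ is sharp for smooth games with scalar strategies, when $\kappa$ is measured in the maximum norm. With derivatives of the Nikaido–Isoda function, $O(\kappa^2)$ queries suffice for smooth games, up to logarithmic and smoothness factors. For two players with a known splitting, under a weaker stability condition with constant $\lambda$, the complexity of the variational inequality is $\exp(\Theta(\lambda))$.

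**Keywords** Nash equilibrium · variational inequality · $\alpha$-well-posedness · P-matrix · gap function · oracle complexity

**Mathematics Subject Classification** 49K40 · 90C33 · 90C60 · 91A10

## 1 Introduction

Nash equilibria of convex games are usually computed by replacing the game with a variational inequality.

Let $E=E_1\oplus\dots\oplus E_N$ be an orthogonal splitting of a Euclidean space. Player $i$ chooses $u_i$ in a nonempty closed convex set $Y_i\subseteq E_i$ and minimizes a continuously differentiable function $J_i:E\to\mathbb R$, convex in $u_i$. Put $Y=Y_1\times\dots\times Y_N$ and $Au=(\nabla_{u_i}J_i(u))_i$. The equilibria are the solutions of

$$\text{(VI)}\qquad u\in Y,\qquad \langle Au,u-v\rangle\le0\quad\text{for every } v\in Y.$$

Motivated by numerical methods based on Fukushima's gap function [8], Lignola and Morgan [14] studied $\alpha$-well-posedness for both problems. Under boundedness and uniform continuity assumptions they proved that the game is $\alpha$-well-posed exactly when (VI) is. Their sufficient conditions use monotonicity. In their conclusions they proposed further study of the approach that avoids (VI).

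This raises a quantitative question: is a well-posed game as easy to solve through (VI) as it is directly? The reformulation discards the splitting of $E$ among the players. It also discards most of the function

$$F(u,w)=\sum_iJ_i(w_i,u_{-i}),$$

which defines the Nikaido–Isoda function $F(u,u)-F(u,w)$ [18]. Only $Au=\nabla_wF(u,u)$ is kept.

For strongly monotone games the loss is harmless, since a number of evaluations of $A$ linear in the condition number halves the error [17]. We consider all games that remain $\alpha$-well-posed, with a common square-root modulus, when the strategy sets and the linear terms are changed. Writing $\kappa$ for their condition number, we obtain the following results.

- A method that sees only (VI), without the splitting, needs $\exp(c\sqrt\kappa)$ queries on quadratic games with at most $\exp(\sqrt\kappa)$ players (Theorem 3.1).
- For smooth games with scalar strategies and the maximum norm, $\exp(C\sqrt\kappa)$ such queries suffice, up to accuracy and smoothness factors (Theorem 3.3).
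- With derivatives of $F$, smooth games are solved with $O(\kappa^2)$ queries, up to logarithmic and smoothness factors (Theorem 4.1).

So two problems that are equivalent in the sense of [14] can differ exponentially in complexity. The restriction on the splitting is necessary for our hard games (Proposition 4.1). It can be removed for a wider class of two-player games (Theorem 5.1).

Our class is a quantitative version of the uniform P-functions [7], and in the affine case its constant is essentially that of Chen and Xiang [3]. Exponential query bounds are known for fixed points and for nonconvex min-max problems [1, 10], where no such stability is assumed. It is also known that well-conditioned linear systems can be hard without the transpose [5, 15]. Those examples make no provision for stability under constraints, and that stability does restore a dimension-free bound (Proposition 2.1). To our knowledge, the order of this bound had not been determined.

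There are two new ingredients. The first is a family of well-conditioned P-matrices whose spectra almost enclose the origin. The second is a matching, dimension-free restriction on the spectrum of a P-matrix (Theorem 3.2); Kellogg's classical restriction [12] depends on the dimension.

Section 2 fixes the classes of games and of methods. Section 3 treats the variational inequality and Sect. 4 the game itself. Section 5 concerns two players and problems with Nash equilibrium constraints.

## 2 Preliminary definitions and results

We write $|\cdot|$ for the Euclidean norm and $\|u\|_p$ for the $\ell_p$ norm of $(|u_i|)_i$. Unless stated otherwise, $2\le p\le\infty$, and $p'$ is the conjugate exponent. The projection $\Pi_Y$ acts player by player, so it is nonexpansive in each of these norms. The normal cone to $Y$ at $u$ is $\nu_Y(u)$. The letters $c,C$ denote positive absolute constants.

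For $a\in E$, let $\Gamma(Y,a)$ be the game on $Y$ with costs $J_i^a=J_i-\langle a_i,u_i\rangle$. For $u\in Y$ and $\alpha\ge0$ put

$$e_i(u)=J_i^a(u)-\inf_{y\in Y_i}\Big\{J_i^a(y,u_{-i})+\frac\alpha2|y-u_i|^2\Big\},$$

$$\mathcal N^p_{\alpha,\varepsilon}=\Big\{u\in Y:\ \big\|(\sqrt{e_i(u)})_i\big\|_p^2\le\varepsilon\Big\}.$$

The cases $p=\infty$ and $p=2$ give the two approximate solution sets of [14]. The game is *$\alpha$-well-posed* if it has an equilibrium to which these sets shrink as $\varepsilon\to0$. For (VI) one uses instead the sublevel sets in $Y$ of

$$g_\alpha(u)=\sup_{v\in Y}\Big\{\langle Au,u-v\rangle-\frac\alpha2|u-v|^2\Big\}.$$

**Definition 2.1** *A game belongs to $\mathcal P_p(L,\beta)$ if $A$ is $L$-Lipschitz for $\|\cdot\|_p$ and, for all $u,v,z\in E$,*

$$\|Au-Av+z\|_p\ge\beta\|u-v\|_p\quad\text{whenever }\langle z_i,u_i-v_i\rangle\ge0\text{ for every }i.\tag{P}$$

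*The corresponding condition number is $\kappa=L/\beta\ge1$.*

Strong monotonicity with modulus $\beta$ implies (P) for $p=2$. Every uniform P-function satisfies (P) for some $\beta>0$.

**Definition 2.2** *A* VI method *receives the Euclidean space $E$, the set $Y$, the constants of the class, a starting point $u^0$ and a bound $\rho$ on its distance from the equilibrium. A query returns $Au$ or a directional derivative $A'(u)d$. The splitting of $E$ is not part of the input.*

*A* game method *also knows the splitting, and a query may return $\nabla F$ or a directional derivative of $\nabla F$.*

Both kinds of method may be adaptive and randomized, and only queries are counted. For quadratic games, a directional derivative is a difference of two values.

**Lemma 2.1** *For a linear operator $M$, the following are equivalent:*

(i) *$M$ satisfies* (P);

(ii) *$\|(M+D)^{-1}\|_p\le1/\beta$ for every block diagonal $D$ with monotone blocks;*

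(iii) *$M^T$ satisfies* (P) *with $p'$ in place of $p$.*

*If $A$ is differentiable and satisfies* (P), *so does every $A'(u)$.*

*Proof* Taking $z=Dd$ gives (i)$\Rightarrow$(ii). Conversely, if $d_i\ne0$ and $\langle z_i,d_i\rangle\ge0$, then

$$D_i=|d_i|^{-2}\big(\langle z_i,d_i\rangle I+z_id_i^T-d_iz_i^T\big)$$

is monotone and maps $d_i$ to $z_i$. If $d_i=0$, replace it by $tz_i$, take $D_i=I/t$, and let $t\downarrow0$. Transposing (ii) gives the equivalence with (iii). For the last assertion, apply (P) to $u+td$, $u$ and $tz$, and let $t\downarrow 0$. ∎

We also use a weaker condition, for a fixed set $Y$:

$$\|u-v\|_p\le\frac\lambda L\|a-a'\|_p\quad\text{if }\alpha\ge0,\ \ a\in Au+\alpha u+\nu_Y(u),\ \ a'\in Av+\alpha v+\nu_Y(v).\tag{R}$$

It says that the Tikhonov regularizations of the game are uniformly stable. Condition (P) implies (R) for every $Y$, with $\lambda=\kappa$. The next result is a quantitative form of the classical method of continuity.

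**Proposition 2.1** *If $A$ is $L$-Lipschitz for $\|\cdot\|_p$ and* (R) *holds, each $\Gamma(Y,a)$ has a unique equilibrium. A VI method halves the distance to it with $2^{\lceil10\lambda\rceil}$ values of $A$.*

*Proof* Normalize $L=1$ and put $s=2/\lceil10\lambda\rceil$. Let $G_\alpha(a)$ denote the solution of $a\in Au+\alpha u+\nu_Y(u)$. It is unique by (R), when it exists.

The map $u\mapsto\Pi_Y((a-Au)/2)$ is a $\frac12$-contraction with fixed point $G_2(a)$. This gives existence and a halving procedure for $\alpha=2$.

Suppose both are available at $\alpha+s$. Then $u\mapsto G_{\alpha+s}(a+su)$ is a $\frac15$-contraction with fixed point $u^*=G_\alpha(a)$. Given $u$, apply the halving procedure twice, starting from $u$, with target $G_{\alpha+s}(a+su)$. The result lies within

$$\Big(\frac15+\frac14\cdot\frac65\Big)\|u-u^*\|_p=\frac12\|u-u^*\|_p$$

of $u^*$. After $\lceil10\lambda\rceil$ steps we reach $\alpha=0$. ∎

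Under (P), let $u^*$ be the equilibrium of $\Gamma(Y,a)$. For $u\in E$ and $\theta>0$ put $y=\Pi_Y(u-(Au-a)/\theta)$. The vector $z=\theta(u-y)-Au+Au^*$ belongs to $\nu_Y(y)-\nu_Y(u^*)$. Applying (P) to $y,u^*,z$ gives

$$\|u-u^*\|_p\le\Big(1+\frac{\theta+L}\beta\Big)\|u-y\|_p.\tag{1}$$

**Proposition 2.2** *Let $A$ be $L$-Lipschitz for $\|\cdot\|_p$.*

(i) *If* (P) *holds, every $\Gamma(Y,a)$ and its variational inequality are $\alpha$-well-posed for every $\alpha\ge0$, and $\operatorname{diam}\mathcal N^p_{L,\varepsilon}\le8\kappa\sqrt{\varepsilon/L}$.*

(ii) *If $\operatorname{diam}\mathcal N^p_{L,\varepsilon}\le K\sqrt{\varepsilon/L}$ for all $Y,a,\varepsilon$, then* (P) *holds with $\kappa\le K$.*

*Proof* (i) Take $\theta=\alpha+L$ and $u\in Y$. By the Lipschitz property and then by strong concavity,

$$e_i(u)\ge\max_{v\in Y_i}\Big\{\langle (Au-a)_i,u_i-v\rangle-\frac\theta2|u_i-v|^2\Big\}\ge\frac\theta2|u_i-y_i|^2.$$

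Likewise, the gap functions of $A-a$ satisfy $g_\alpha(u)\ge g_\theta(u)\ge\frac\theta2|u-y|^2$. Now use (1).

(ii) Given $u,v,z$ as in (P), take $Y_i=[u_i,v_i]$ and $a=Av$. Then $v$ is an equilibrium. Put $f=Au-Av+z$. Since $\langle z_i,u_i-y\rangle\ge0$ for $y\in Y_i$, convexity gives, for $\alpha=L$,

$$e_i(u)\le\sup_y\Big\{\langle f_i,u_i-y\rangle-\frac L2|u_i-y|^2\Big\}=\frac{|f_i|^2}{2L}.$$

Hence $\|u-v\|_p\le K\|f\|_p/L$. ∎

Thus $\kappa$ is, up to a constant, the modulus of $\alpha$-well-posedness taken uniformly over constraints and linear perturbations.

## 3 Complexity of $\alpha$-well-posed variational inequalities

We first construct the hard games. Fix a large even integer $n$. Let $S$ be the signed cyclic shift

$$S(x_1,\dots,x_n)=(-x_n,x_1,\dots,x_{n-1}),$$

so that $S^n=-I$ and $S^T=S^{-1}$. Put

$$V=\frac12\sum_{j=1}^{n-1}S^{-j},\qquad M_g=I-g\,(S-n^{-2}V),\qquad 2\le g\le9.$$

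The matrix $I-gS$ has principal submatrices with exponentially large inverses. The small term $n^{-2}V$ removes this defect and hardly moves the spectrum. The proof uses a change of variables of the kind used for P-matrices arising from stochastic games [9].

**Lemma 3.1** *The diagonal entries of $M_g$ equal $1$. For $1\le p\le\infty$ and every diagonal $D\ge0$,*

$$\|M_g\|_p\le11,\qquad\|(M_g+D)^{-1}\|_p\le n^2.$$

*Proof* The first two assertions follow because $S$ and $V$ have zero diagonal and $\|n^{-2}V\|_p\le1/(2n)$.

Since $(I-S^{-1})(V+\frac12I)=I$, every $x$ can be written as $s-S^{-1}s$. Then

$$(M_g+D)x=\Big(\Big(1-\frac g{2n^2}\Big)I+D\Big)(s-S^{-1}s)+g(s-Ss)+\frac g{n^2}s.$$

At an index where $|s_i|$ is largest, each of the three terms vanishes or has the sign of $s_i$. Therefore

$$\|(M_g+D)x\|_\infty\ge gn^{-2}\|s\|_\infty\ge n^{-2}\|x\|_\infty.$$

Transposition exchanges $S$ and $S^{-1}$, so the same argument gives the bound for $p=1$. The other values of $p$ follow by interpolation. ∎

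For $\omega^n=-1$, the vector $(\omega^{-j})_{j=1}^n$ is an eigenvector of $S$ with eigenvalue $\omega$. It is therefore an eigenvector of $M_g$, with eigenvalue $1-g\zeta_\omega$, where

$$|\zeta_\omega-\omega|\le\frac1{2n}.\tag{2}$$

In particular the arguments of $\zeta_\omega$ and $\omega$ differ by at most $1/n$.

**Lemma 3.2** *Let $T=\lfloor e^{n/10}/120\rfloor$. There are a direct sum $\bar M$ of matrices $M_g$, of order $k\le55n^2T^2$, and a vector $\bar x$ with $\|\bar x\|_\infty\le1$ and $|\bar x|^2=k/2$, such that*

$$|P(\bar M)\bar x|^2\ge\tfrac12|\bar x|^2$$

*for every real polynomial $P$ of degree at most $T$ with $P(0)=1$.*

*Proof* We use potential theory, as is customary for matrix iterations [6]. Let $q$ be a complex polynomial of degree at most $T$, with $|q|\le1$ on the $n$ segments $[2\zeta_\omega,9\zeta_\omega]$. These segments cross the annulus $3\le|z|\le3e$ and cut it into sectors of angle at most $9/n$.

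By Bernstein's inequality, a polynomial of degree at most $T$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|\xi|+1)^T$ at $\xi\in\mathbb C$. Applied to one segment, this gives $\log|q|\le3T$ on the annulus.

Write $z=3\sqrt e\,e^{\sigma+i\varphi}$ with $|\sigma|\le\frac12$. On a sector with central angle $\varphi_0$, consider the harmonic function

$$6T\,\frac{\cosh(n\sigma/5)\cos(n(\varphi-\varphi_0)/5)}{\cosh(n/10)}.$$

The cosine is at least $\frac12$ there, so this function dominates $\log|q|$ on the boundary of the sector, and hence inside. Thus $\log|q|\le12Te^{-n/10}\le\frac1{10}$ on the circle $\sigma=0$. By the maximum principle, $|q(1)|\le e^{1/10}$.

Let $Z$ consist of the points $g\zeta_\omega$, where $g$ runs over $10T^2+1$ equidistant points of $[2,9]$. Markov's inequality on this interval reads $\max|Q'|\le\frac27T^2\max|Q|$. It shows that $\max_Z|q|$ is at least $\frac9{10}$ of the maximum on the segments. Consequently

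$$|q(1)|\le\tfrac54\max_Z|q|\qquad(\deg q\le T).$$

By the Hahn–Banach theorem, evaluation at $1$ is represented by a complex measure on $Z$ of total variation at most $\frac54$. Its normalized variation $\mu$ satisfies

$$\sum_{z\in Z}\mu_z|q(z)|^2\ge\tfrac{16}{25}|q(1)|^2.$$

For $z=g\zeta_\omega\in Z$ take $\lceil4|Z|\mu_z\rceil$ copies of $M_g$, each with the vector $x_\omega=(\operatorname{Re}\omega^{-j})_j$. Their direct sums are $\bar M$ and $\bar x$. There are at most $5|Z|$ blocks, and the proportion attached to $z$ is at least $\frac45\mu_z$.

Since $n$ is even, $\omega^2\ne1$ and $\sum_j\omega^{-2j}=0$. Hence $|x_\omega|^2=n/2$ and $|P(M_g)x_\omega|=|P(1-z)|\,|x_\omega|$. Taking $q(z)=P(1-z)$ gives the result, because $\frac45\cdot\frac{16}{25}>\frac12$. ∎

The next lemma passes from polynomials to arbitrary algorithms. It is a variant of the reductions in [4, 16].

**Lemma 3.3** *Let $\bar M$ be any real matrix of order $k$, let $\bar x\in\mathbb R^k$, and let $T\ge1$ be an integer. Let $\tilde M,\tilde x$ be the direct sums of $m=20kT$ copies of $\bar M,\bar x$. For a uniformly distributed orthogonal matrix $U$, put*

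$$B=U^T\tilde MU,\qquad x=U^T\tilde x,\qquad b=Bx.$$

*Suppose an algorithm receives $b$, computes at most $T-1$ products with $B$, and returns $\hat x$. With probability at least $\frac9{10}$,*

$$|\hat x-x|^2\ge\frac m2\min\big\{|P(\bar M)\bar x|^2:\ \deg P\le T,\ P(0)=1\big\}.$$

*Proof* Fix the internal randomness of the algorithm. Identify $\mathbb R^{km}$ with the $k\times m$ matrices, so that $\tilde M$ is left multiplication by $\bar M$ and $\tilde x=\bar x\mathbf 1^T$.

We reveal $U$ gradually. At each moment it is known on a subspace $X$ that contains all vectors sent or received. Conditionally, it is uniform among the orthogonal maps with this restriction. Initially $X$ is spanned by $b$.

Let $G_1,\dots,G_T$ be independent standard Gaussian $k\times m$ matrices. Suppose the $j$th vector $d$ submitted by the algorithm is not in $X$; the output counts as the last vector. A unit vector of $X+\mathbb Rd$ orthogonal to $X$ has its image uniformly distributed on the unit sphere of $(UX)^\perp$. We generate this image by projecting $G_j$ on $(UX)^\perp$ and normalizing. Once $Ud$ is known, we answer a query by revealing $U^T\tilde MUd$, and enlarge $X$ again.

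Let $\mathcal V\subseteq\mathbb R^m$ be spanned by the rows of $G_1,\dots,G_T$. The space $\mathcal W$ of matrices with rows in $\mathcal V$ is invariant under $\tilde M$. By induction, after $j$ products,

$$UX\subseteq\operatorname{span}\{\tilde M\tilde x,\dots,\tilde M^{j+1}\tilde x\}+\mathcal W.$$

Therefore $\tilde x-U\hat x\in P(\bar M)\bar x\mathbf 1^T+\mathcal W$ for some admissible $P$. Projecting all rows on $\mathcal V^\perp$ gives

$$|\hat x-x|\ge|P(\bar M)\bar x|\;|\Pi_{\mathcal V^\perp}\mathbf 1|.$$

The subspace $\mathcal V$ is uniformly distributed and has dimension $kT$, so $\mathbb E|\Pi_{\mathcal V}\mathbf 1|^2=m/20$. Hence $|\Pi_{\mathcal V^\perp}\mathbf 1|^2\ge m/2$ with probability at least $\frac9{10}$. ∎

**Theorem 3.1** *Let $2\le p\le\infty$ and let $\kappa$ exceed an absolute constant. Consider a VI method that starts from $0$ and makes at most $\exp(\sqrt\kappa/40)$ queries. There is an unconstrained quadratic game with scalar strategies such that:*

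(i) *it has at most $\exp(\sqrt\kappa)$ players;*

(ii) *it belongs to $\mathcal P_q(11,11/\kappa)$ for every $q\in[2,\infty]$;*

(iii) *with probability at least $\frac9{10}$, the output $\hat u$ and the equilibrium $u^*$ satisfy $\|\hat u-u^*\|_p>\frac13\|u^*\|_p$.*

*Proof* Let $n$ be the largest even integer with $11n^2\le\kappa$. Apply Lemma 3.3 to the data of Lemma 3.2, and put $N=km$. For large $\kappa$ we have $T-1\ge\exp(\sqrt\kappa/40)$ and $N\le Cn^4T^5\le\exp(\sqrt\kappa)$.

Let player $i$ control the coordinate $v_i$ of $v=Uu$, with cost

$$J_i=\tfrac12v_i^2+v_i\Big(\sum_{j\ne i}\tilde M_{ij}v_j-(\tilde M\tilde x)_i\Big).$$

Then $Au=Bu-b$ and $u^*=x$. Lemmas 2.1 and 3.1 give (ii).

The input of the method, with $\rho=\|\tilde x\|_p$, does not depend on $U$. Each query is answered with one product with $B$. Hence $|\hat u-u^*|^2\ge N/8$ with probability at least $\frac9{10}$. In that event,

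$$\|\hat u-u^*\|_p\ge N^{1/p}/\sqrt8>\tfrac13\|u^*\|_p.$$

By Fubini's theorem, the same probability is attained for some fixed $U$. ∎

**Remark 3.1** Methods that commute with orthogonal changes of coordinates are covered even if they are told the splitting. Examples are projection and extragradient methods, their accelerated and anchored versions, derivative-free descent on $g_\alpha$, Anderson acceleration and Newton–GMRES. Relaxations of simultaneous best responses are covered too, since in these games the $\alpha$-regularized best response is $u-Au/(1+\alpha)$.

We now show that the square root is the right order. The reason is that the spectrum must avoid a parabola.

**Theorem 3.2** *Let $M$ be a real matrix with $\|(M+D)^{-1}\|_\infty\le1/\beta$ for every diagonal $D\ge0$. For $t>0$ and real $s$ with $s^2<\beta t$,*

$$\|(M+(t+is)I)^{-1}\|_\infty\le\frac1{\beta-s^2/t}.$$

*In particular, every eigenvalue $\zeta$ with negative real part satisfies $(\operatorname{Im}\zeta)^2\ge\beta|\operatorname{Re}\zeta|$.*

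*Proof* We work with the transpose and the $\ell_1$ norm. Let $(M^T+(t+is)I)z=f$, and write $e^{i\theta}z=x+iy$ with $x,y$ real. Then

$$M^Tx+tx-sy=\operatorname{Re}(e^{i\theta}f).$$

Let $\mathcal I_\theta=\{j:\ t|x_j|\le|s||y_j|\}$. Put $D_j=t$ on $\mathcal I_\theta$ and $D_j=t-sy_j/x_j>0$ elsewhere. The hypothesis gives

$$\beta\|x\|_1\le\|(M^T+D)x\|_1\le\|\operatorname{Re}(e^{i\theta}f)\|_1+|s|\sum_{j\in\mathcal I_\theta}|z_j|.$$

Now average over $\theta$. The mean of $|x_j|$ is $\frac2\pi|z_j|$, and similarly for $f$. If $z_j\ne0$, the probability that $j\in\mathcal I_\theta$ is $\frac2\pi\arctan(|s|/t)$. Therefore

$$\beta\|z\|_1\le\|f\|_1+\frac{s^2}t\|z\|_1.\qquad∎$$

The matrix $M_9$, with $\omega=e^{i\pi/n}$ and $\beta=n^{-2}$, shows that the eigenvalue inequality is sharp up to a constant.

**Lemma 3.4** *For each $\kappa\ge1$ there is a real polynomial $P$ of degree at most $\exp(C\sqrt\kappa)$ with the following property. If $B$ is real, $\|B\|_\infty\le1$ and $\|(B+D)^{-1}\|_\infty\le\kappa$ for all diagonal $D\ge0$, then $\|I-BP(B)\|_\infty\le\frac12$.*

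*Proof* Put $h=1/(15\sqrt\kappa)$ and $W(\zeta)=\cos^2\zeta\,I+\sin^2\zeta\,B$. We claim that $\|W(\zeta)^{-1}\|_\infty\le12\kappa$ for $|\operatorname{Im}\zeta|<h$.

If $|\sin\zeta|^2\le\frac14$, this follows from the Neumann series. Otherwise write $\cot\zeta=\xi+i\eta$. Then

$$|\eta|=\frac{|\sinh(2\operatorname{Im}\zeta)|}{2|\sin\zeta|^2}\le5h,\qquad\text{so}\quad\eta^2\le\frac1{9\kappa}.$$

Theorem 3.2 gives $\|(B+(\xi^2+2i\xi\eta)I)^{-1}\|_\infty\le2\kappa$; for $\xi=0$ this follows from the hypothesis. Subtracting $\eta^2I$ raises the bound to at most $3\kappa$. Since $W(\zeta)=\sin^2\zeta\,(B+\cot^2\zeta\,I)$, the claim follows.

The function $\psi(w)=\frac{4h}\pi\operatorname{artanh}w$ maps the unit disc onto the strip. Expand

$$W(\psi(w))^{-1}=\sum_{j\ge0}Q_jw^j.$$

Cauchy's estimate gives $\|Q_j\|_\infty\le12\kappa$. Near $w=0$ the left side equals $\sum_l\sin^{2l}(\psi(w))(I-B)^l$. So $Q_j$ is a real polynomial in $B$ of degree at most $j$, with coefficients depending only on $\kappa$ and $j$.

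At $w_0=\tanh(\pi^2/(8h))$ we have $W(\psi(w_0))=B$ and $1-w_0\ge e^{-38\sqrt\kappa}$. The first $J$ terms thus approximate $B^{-1}$ within $12\kappa w_0^J/(1-w_0)$. This is at most $\frac12$ for some $J\le\exp(C\sqrt\kappa)$. ∎

**Theorem 3.3** *Consider games in $\mathcal P_\infty(L,\beta)$ with scalar strategies on arbitrary closed intervals, and assume that $A'$ is $H$-Lipschitz for the maximum norm. For $0<\varepsilon<1$, a deterministic VI method finds $\hat u$ with $\|\hat u-u^*\|_\infty\le\varepsilon\rho$ using at most*

$$(1+H\rho/L)\,\exp(C\sqrt\kappa)\,\log(2/\varepsilon)$$

*queries, whatever the number of players.*

*Proof* Normalize $L=1$; all norms are maximum norms. We use a smoothing Newton method, as in [2]. With $\xi$ a standard Gaussian vector in $E$, put

$$R_\mu(u)=u-\mathbb E\,\Pi_Y(u-Au+\mu\xi).$$

This definition does not use the splitting. For $\mu>0$, the smoothed projection acts on each coordinate by a function whose derivative lies in $[0,1]$ and is $1/\mu$-Lipschitz. Hence $\|R_\mu(u)-R_0(u)\|\le\mu$, the derivative $R_\mu'$ is $(4/\mu+H)$-Lipschitz, and

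$$B:=R_\mu'(u)=I-\Lambda+\Lambda M,$$

where $M=A'(u)$ and $\Lambda$ is diagonal with entries in $[0,1]$. In particular $\|B\|\le1$.

Let $(B+D)d=f$ with $D\ge0$ diagonal. Put $d''=(I+D)^{-1}f$, $d'=d-d''$ and $z=d''-Md$. Then $\Lambda z=(I-\Lambda+D)d'$, so $z_id_i'\ge0$ for every $i$. By (P),

$$\beta\|d'\|\le\|Md'+z\|=\|d''-Md''\|\le2\|f\|.$$

Thus $\|(B+D)^{-1}\|\le3\kappa$. By Lemma 3.4, $\exp(C\sqrt\kappa)$ queries produce a direction $d$ with

$$\|Bd+R_\mu(u)\|\le\tfrac12\|R_\mu(u)\|,\qquad\|d\|\le5\kappa\|R_\mu(u)\|.$$

Suppose $\|R_0(u)\|\le r\le3\rho$. Take $\mu=r/8$ and $\tau=1/(100\kappa^2(32+3H\rho))$. As long as $\|R_\mu(u)\|\le2r$, which holds initially, Taylor's formula gives

$$\|R_\mu(u+\tau d)\|\le\Big(1-\frac\tau2+25\kappa^2\tau^2(32+Hr)\Big)\|R_\mu(u)\|\le\Big(1-\frac\tau4\Big)\|R_\mu(u)\|.$$

After $\lceil12/\tau\rceil$ steps we have $\|R_\mu(u)\|\le r/4$, and so $\|R_0(u)\|\le r/2$.

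Since $R_0$ is $3$-Lipschitz and vanishes at $u^*$, we may start with $r=3\rho$. By (1), $\|u-u^*\|\le3\kappa\|R_0(u)\|$. Hence $\lceil\log_2(9\kappa/\varepsilon)\rceil$ halvings suffice. Powers of $\kappa$ are absorbed in the exponential. ∎

**Corollary 3.1** *Consider quadratic games with scalar strategies, any number of players, and condition number $\kappa$ in the maximum norm. As $\kappa\to\infty$, the least number of queries with which a VI method can guarantee error $\rho/3$ is $\exp(\Theta(\sqrt\kappa))$. The same holds for randomized methods with success probability $\frac12$.*

## 4 Complexity of $\alpha$-well-posed Nash equilibrium problems

If the costs are twice continuously differentiable, then

$$A'(u)^Td=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}(\nabla_uF+\nabla_wF)(u,u+sd).\tag{3}$$

A game method can therefore differentiate gap functions. We use a difference of two of them, the D-gap function [19]. Its stationary points are known to solve box-constrained problems with uniform P-functions [11]. The next theorem gives a rate in terms of $\kappa$.

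**Theorem 4.1** *Consider games in $\mathcal P_p(L,\beta)$ with $C^2$ costs and arbitrary closed convex strategy sets, and assume that $A'$ is $H$-Lipschitz for $\|\cdot\|_p$. For $0<\varepsilon<1$, a deterministic game method finds $\hat u$ with $\|\hat u-u^*\|_p\le\varepsilon\rho$ using at most*

$$C\kappa^2\big(\min\{p,\log2N\}+H\rho/L\big)\log(2\kappa/\varepsilon)$$

*queries. For $p=2$ it is gradient descent on $g_L-g_{2L}$ and does not use the splitting.*

*Proof* If $p>q:=\max\{2,\log N\}$, the norms $\|\cdot\|_p$ and $\|\cdot\|_q$ differ by a factor of at most $e$, and we replace $p$ by $q$. So assume $p<\infty$, and normalize $L=1$.

For $x,a\in E_i$ and $\alpha=1,2$ put

$$\gamma_\alpha(x,a)=\max_{y\in Y_i}\Big\{\langle a,x-y\rangle-\frac\alpha2|x-y|^2\Big\}.$$

The maximizer is $y_\alpha=\Pi_{Y_i}(x-a/\alpha)$. The function $h_i=\gamma_1-\gamma_2$ has partial gradients

$$z=\nabla_xh_i=2(x-y_2)-(x-y_1),\qquad w=\nabla_ah_i=y_2-y_1.$$

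These are Lipschitz with an absolute constant. Since $\alpha(x-y_\alpha)-a$ is normal to $Y_i$ at $y_\alpha$, we have $\langle z,w\rangle\ge0$. Testing each maximum at the other maximizer gives

$$|z+w|=|x-y_2|\le\sqrt{2h_i}\le|x-y_1|=|z+2w|.\tag{4}$$

Evaluate these quantities at $(u_i,(Au)_i)$, and write $z_i$, $w_i$ and $r_i=\sqrt{2h_i}$. By (4) and (1),

$$\|r(u^0)\|_p\le3\rho,\qquad\|u-u^*\|_p\le4\kappa\|r(u)\|_p.\tag{5}$$

Suppose $0<\|r(u)\|_p\le3\rho$. Put $t_i=(r_i/\|r\|_p)^{p-2}$, write $tz=(t_iz_i)_i$ and similarly $tw$, $tr$, and let

$$\xi=tz+A'(u)^T(tw).$$

By (3), $\xi$ costs two queries. Lemma 2.1(iii) gives $\|tw\|_{p'}\le\kappa\|\xi\|_{p'}$, and so $\|tz\|_{p'}\le(1+\kappa)\|\xi\|_{p'}$. By (4),

$$\|r\|_p=\|tr\|_{p'}\le4\kappa\|\xi\|_{p'}.\tag{6}$$

For a step $d$, put

$$\delta=A(u+d)-Au,\qquad \ell_i=\langle z_i,d_i\rangle+\langle w_i,\delta_i\rangle,\qquad s_i^2=|d_i|^2+|\delta_i|^2.$$

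By (4) and $\langle z_i,w_i\rangle\ge0$, we have $|\ell_i|\le r_is_i$. With the convention $0/0=0$, the Lipschitz property of $\nabla h_i$ gives

$$r_i(u+d)^2\le r_i^2+2\ell_i+Cs_i^2\le(r_i+\ell_i/r_i)^2+Cs_i^2.$$

The second derivative of the squared norm of $\ell_p(\mathbb R^2)$ in a unit direction is at most $2(p-1)$. Hence

$$\|r(u+d)\|_p^2\le\|r\|_p^2+2\sum_it_i\ell_i+Cp\|d\|_p^2.$$

Moreover $\|\delta-A'(u)d\|_p\le\frac H2\|d\|_p^2$ and $\|tw\|_{p'}\le\|r\|_p\le3\rho$. With $K=C(p+H\rho)$ we obtain

$$\|r(u+d)\|_p^2\le\|r\|_p^2+2\langle\xi,d\rangle+K\|d\|_p^2.$$

Choose $d$ with $\|d\|_p=\|\xi\|_{p'}/K$ and $\langle\xi,d\rangle=-\|\xi\|_{p'}^2/K$. By (6), the step multiplies $\|r\|_p^2$ by at most $1-1/(16\kappa^2K)$. The result follows from (5). ∎

In particular, the games of Theorem 3.1 are solved to Euclidean relative error $\frac13$ with $O(\kappa^2\log\kappa)$ values of $\nabla F$.

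For these games, restoring the splitting alone also removes the exponential query cost, provided that computation is free.

**Proposition 4.1** *Consider games in $\mathcal P_2(L,\beta)$ with scalar strategies and $Au=Mu-b$. Assume that $\|M\|_\infty\le L$ and $\|u^*\|_\infty\le\rho$. A method that knows the splitting finds $\hat u$ with $|\hat u-u^*|\le\varepsilon\rho\sqrt N$ using $1+\lceil2\kappa^2\varepsilon^{-2}\log2N\rceil$ values of $A$.*

*Proof* Normalize $L=\rho=1$, and obtain $b$ from $A0$. The point $u^*$ is also the equilibrium on $Y'=Y\cap[-1,1]^N$.

We learn the rows of $M$ by exponentiated gradient [13]. Each row is the mean of a probability $\pi^*$ on the $2N$ signed coordinate vectors. For each row keep an estimate $\pi$, initially uniform. Let $M_j$ be the estimated matrix in round $j$. Choose a solution $u^j$ of the variational inequality for $M_ju-b$ on the compact set $Y'$, and query $Au^j$.

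For a given row, let $\delta$ be the corresponding entry of $(M_j-M)u^j$. Multiply $\pi(v)$ by $\exp(-\delta\langle v,u^j\rangle)$ and normalize. By Hoeffding's lemma, the relative entropy of $\pi^*$ with respect to $\pi$ decreases by at least $\delta^2/2$. Initially it is at most $\log 2N$. Summing over rows and rounds,

$$\sum_j|(M_j-M)u^j|^2\le2N\log2N.$$

By (P), $\beta|u^j-u^*|\le|(M_j-M)u^j|$. The average of the $u^j$ therefore has the required accuracy. ∎

## 5 Two-player games and optimization problems with Nash equilibrium constraints

Under the weaker condition (R), the exponential gap occurs with two players and a known splitting. In this section $p=2$, and the dimension of the strategy spaces is unrestricted.

**Theorem 5.1** *Consider two-player games with $L$-Lipschitz operator that satisfy* (R). *As $\lambda\to\infty$, the least number of queries with which a VI method attains error $\rho/3$ with probability at least $\frac12$ is $\exp(\Theta(\lambda))$, even if the method knows the splitting.*

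*The lower bound holds for unconstrained quadratic games. On these, a game method needs only $O(\lambda^2)$ queries.*

*Proof* The upper bound is Proposition 2.1.

For the lower bound take $B,b,x$ from the proof of Theorem 3.1. On $E_1=E_2=\mathbb R^{km}$ put

$$J_1=\tfrac12|u_1|^2+\langle u_1,(B-I)u_2-b\rangle,\qquad J_2=\tfrac12|u_2-u_1|^2.$$

The operator is $11$-Lipschitz, and the equilibrium is $u^*=(x,x)$.

The matrix $B$ is normal. By (2), the arguments of the numbers $\zeta_\omega$ are at least $2/n$ away from $0$. Hence $\|(B+tI)^{-1}\|\le n$ for all $t\ge0$. The equation $(A'+\alpha I)d=f$ is equivalent to

$$\big(B+(2\alpha+\alpha^2)I\big)d_2=f_1+(1+\alpha)f_2,\qquad d_1=(1+\alpha)d_2-f_2.$$

Thus $|d|\le Cn|f|$ for $\alpha\le22$. For $\alpha\ge22$ the Neumann series gives $|d|\le|f|/11$. So (R) holds with $\lambda=Cn$.

Every query is answered with one product with $B$. By Lemmas 3.2 and 3.3, fewer than $\lfloor e^{n/10}/120\rfloor$ queries leave

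$$|\hat u_2-x|^2\ge\tfrac14|x|^2=\tfrac18|u^*|^2$$

with probability at least $\frac9{10}$.

Finally, in any unconstrained quadratic game satisfying (R), the singular values of $A'$ lie in $[L/\lambda,L]$. The map $u\mapsto u-L^{-2}(A')^TAu$ then contracts to $u^*$ with ratio $1-\lambda^{-2}$, and it is computed by (3). ∎

**Remark 5.1** Theorem 4.1 of [14] extends the equivalence of well-posedness to optimization problems with Nash equilibrium and with variational inequality constraints. There the gap in complexity is unbounded even for strongly monotone followers, by the classical cyclic-shift example [15].

Let $O$ be orthogonal, let the leader choose $x$, and take

$$J_1=|u_1|^2-\langle Ou_2,u_1\rangle,\qquad J_2=|u_2-x|^2,\qquad f(x,u)=|2u_1-b|^2.$$

The followers' operator is strongly monotone with condition number at most $2$. Along an $\alpha$-approximating sequence of either problem, $f$ and this operator tend to zero. So both problems are $\alpha$-well-posed, with optimal decision $x=O^Tb$.

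One value of $\nabla_uF$, at $w_1=b$, gives this decision. On the other hand, apply Lemma 3.3 with $\bar M$ the cyclic shift of order $T+1$ and $\bar x$ a coordinate vector. It shows that no dimension-independent number of values of the followers' operator gives relative error $\frac12$.

## 6 Conclusions

Uniform $\alpha$-well-posedness makes a game solvable through its variational inequality at a cost independent of the dimension. Beyond the monotone case this cost can be exponential, although derivatives of the Nikaido–Isoda function solve the same smooth games at polynomial cost. This gives a concrete reason to pursue the direct approach proposed in [14].

Two questions remain open. First, for $p<\infty$ or for operators that are only Lipschitz, our bounds for VI methods are $\exp(c\sqrt\kappa)$ and $\exp(C\kappa)$, and we have not determined the exact exponent. Second, Proposition 4.1 needs bounds in two norms. We do not know whether, under (P) in one norm, knowledge of the splitting permits a number of values of $A$ polynomial in $\kappa$ and $\log N$.
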